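\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\renewcommand*\vec[1]{\bm{#1}}
\newcommand*\xt{\widetilde{\bm x}}
\newcommand*\Null{\mathcal N}
\newcommand*\bigO{\mathcal O}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\linspan}{span}

\title{A short proof of the convergence bound for generalized Davidson
for the generalized singular value decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a short proof of the asymptotic linear convergence bound of
  Zwaan and Hochstenbach for the generalized Davidson expansion. The
  bound applies to a matrix pair with trivial common nullspace and a
  simple smallest generalized singular value, and concerns the angle
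  between the corresponding vector and the expanded search space. The
  proof takes Samokish's trial vector and measures it in the Euclidean
  norm. It needs no asymptotic expansion, no Kantorovich inequality, and
  no assumption that the current approximation is accurate, and it makes
  the cubic remainder explicit. The convergence factor is determined by
  the nonzero eigenvalues of a shifted matrix. We show that this factor
  is optimal for every such pair, so that our result implies the
  original bound for every choice of condition number that makes it
  true. An example shows that the choice matters: the original bound is
  false if its restricted operator is read as an orthogonal compression.
\end{abstract}

\noindent\textbf{Key words.} Generalized singular value decomposition,
generalized Davidson, steepest descent, subspace expansion, convergence
factor.


\section{Introduction}
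\label{sec:int}

The generalized singular value decomposition (GSVD) \cite{PS81}
diagonalizes two matrices $A$ and $B$ with a common transformation on the
right. For large matrices one usually wants only a few of its components,
and these can be approximated with methods of Lanczos type \cite{Zha96}
or of Jacobi--Davidson type \cite{Hoc09,HJ20}. Zwaan and Hochstenbach
\cite{ZH17} proposed a generalized Davidson method, which enlarges the
search space with a residual, together with a multidirectional variant.
Their main convergence result \cite[Prop.~4]{ZH17} says that adding the
residual multiplies the squared sine of the angle to the desired vector
by at most $((\kappa-1)/(\kappa+1))^2$, up to a cubic remainder, where
$\kappa$ is the condition number of a shifted operator. Their argument
expands the approximate singular pair and the residual in the error,
treats a vanishing residual separately, expands a quotient of squared
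cosine and sine, and then invokes the Kantorovich inequality.

Factors of this form have a long history. For $B=I$ the factor is that of
the power method with optimal shift; see, e.g., Knyazev
\cite[Secs.~1.1--1.2]{Kny86}. For Hermitian definite pencils, the closest
earlier work is Samokish's estimate \cite{Sam58} for the eigenvalue error
of preconditioned steepest descent, as presented by Ovtchinnikov
\cite{Ovt06} and extended by Cai, Bai, Pask, and Sukumar
\cite[Thm.~3.2]{CBPS18}; see also Golub and Ye \cite{GY02}. In that
argument one takes a step of fixed length along the residual, splits the
residual at the exact eigenvalue, and applies the triangle inequality in
an energy seminorm. The denominator of the Rayleigh quotient then needs a
separate estimate and a localization hypothesis. The outcome does not
directly give the bound of \cite{ZH17}, since passing from eigenvalue
errors to Euclidean angles by norm equivalence loses a constant factor.

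Here we prove the bound of \cite{ZH17} in a few lines, under the same
assumptions: $A$ and $B$ have no common null vector, and the smallest
generalized singular pair is simple. The trial vector and the splitting
of the residual are taken from the argument just described. What we add
is the observation that, for Euclidean angles, the rest of that argument
can be dropped. The residual is orthogonal to the current vector, so the
step cannot shorten that vector and the denominator needs no further
work. The resulting inequality holds for every normalized approximation
and has an explicit remainder.

One point in the original statement needs care. It defines $\kappa$
through the restriction of a matrix to a hyperplane that is in general
not invariant. We use the nonzero eigenvalues of the matrix, and show
that no smaller value of $\kappa$ is valid for any admissible pair
$(A,B)$. If the eigenvalues of the orthogonal compression to the
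hyperplane are used instead, the statement is false in general.

Section~\ref{sec:gd} contains the bound and its complete proof. The next
two sections serve only to compare it with the original statement:
Section~\ref{sec:opt} shows that the factor is optimal, and
Section~\ref{sec:ex} works out a $3\times3$ example.
Section~\ref{sec:con} concludes.


\section{Residual expansion for the GSVD}
\label{sec:gd}

Let $A$ and $B$ be real or complex matrices with $n\ge2$ columns and
$\Null(A)\cap\Null(B)=\{\vec0\}$, so that
\[
  G=A^*\!A+B^*B
\]
is positive definite. From the GSVD \cite{PS81} we only use that there is
a nonsingular matrix $X=[\vec x_1\;\cdots\;\vec x_n]$ with
\[
  X^*\!A^*\!AX=\diag(c_j^2),\qquad
  X^*B^*BX=\diag(s_j^2),\qquad
  c_j^2+s_j^2=1,\qquad c_j,s_j\ge0.
\]
Throughout, $(c_1,s_1)$ is the smallest generalized singular pair and is
simple; that is, $c_1<c_j$ for $j>1$. Then
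\[
  M=s_1^2A^*\!A-c_1^2B^*B=A^*\!A-c_1^2G
   =X^{-*}\diag(c_j^2-c_1^2)\,X^{-1}
\]
is positive semidefinite with nullspace $\linspan\{\vec x_1\}$. We denote
its nonzero eigenvalues by $\lambda_1\ge\dots\ge\lambda_{n-1}>0$ and put
\begin{equation}\label{eq:kappa}
  \kappa=\frac{\lambda_1}{\lambda_{n-1}},\qquad
  q=\frac{\kappa-1}{\kappa+1}
   =\frac{\lambda_1-\lambda_{n-1}}{\lambda_1+\lambda_{n-1}}.
\end{equation}
All norms and angles are Euclidean. Thus
$\sin(\vec y,\vec x_1)=\min_\alpha\|\vec y-\alpha\vec x_1\|/\|\vec y\|$,
and $\sin(W,\vec x_1)$ is the minimum of this quantity over the nonzero
$\vec y$ in the column space of $W$.

Let $\xt$ be a vector for which $\widetilde c=\|A\xt\|$ and
$\widetilde s=\|B\xt\|$ satisfy
$\widetilde c^{\,2}+\widetilde s^{\,2}=\xt^*G\xt=1$. Generalized Davidson
expands the search space with the homogeneous residual
\[
  \vec r=(\widetilde s^{\,2}A^*\!A-\widetilde c^{\,2}B^*B)\,\xt
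        =(A^*\!A-\widetilde c^{\,2}G)\,\xt.
\]
Since $\widetilde c^{\,2}-c_1^2=\xt^*M\xt$, we have
\begin{equation}\label{eq:res}
  \vec r=M\xt-(\xt^*M\xt)\,G\xt,
  \qquad\text{and hence}\qquad
  \xt^*\vec r=0.
\end{equation}

\begin{proposition}[cf.~{\cite[Prop.~4]{ZH17}}]\label{thm:main}
  Let $\Null(A)\cap\Null(B)=\{\vec0\}$, let the smallest generalized
  singular pair be simple, and let $\kappa$ be given by
  \eqref{eq:kappa}. For every $\xt=\xi\vec x_1+\vec f$ with
  $\|A\xt\|^2+\|B\xt\|^2=1$,
  \begin{equation}\label{eq:main}
    \sin^2([\xt\;\vec r],\vec x_1)
    \le\left(\frac{\kappa-1}{\kappa+1}\right)^2\sin^2(\xt,\vec x_1)
    +4\,\|G\|^{3/2}\,\|\vec f\|^3.
  \end{equation}
\end{proposition}
\begin{proof}
  Let $\vec h$ be the component of $\xt$ orthogonal to $\vec x_1$, so
  that $M\xt=M\vec h$ and $\|\vec h\|\le\|\vec f\|$. Let
  $\tau=2/(\lambda_1+\lambda_{n-1})$, so that $|1-\tau\lambda_j|\le q$
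  and $\tau\lambda_j\le2$ for all $j$. By \eqref{eq:res},
  \[
    \xt-\tau\vec r
    =(\xt-\vec h)+(I-\tau M)\,\vec h+\tau(\vec h^*M\vec h)\,G\xt.
  \]
  The first term is a multiple of $\vec x_1$, the second has norm at most
  $q\|\vec h\|$, and the third has norm at most
  $2\|\vec h\|^2\|G\|\,\|\xt\|$. Moreover,
  $\|\xt-\tau\vec r\|\ge\|\xt\|$ because $\vec r\perp\xt$. Therefore
  $a=\sin([\xt\;\vec r],\vec x_1)$ and
  $b=\sin(\xt,\vec x_1)=\|\vec h\|/\|\xt\|$ satisfy
  \[
    a\le\sin(\xt-\tau\vec r,\vec x_1)\le qb+2\,\|G\|\,\|\vec f\|^2.
  \]
  Finally, $1\le\|G\|\,\|\xt\|^2$ gives
  $a\le b\le\|G\|^{1/2}\|\vec f\|$, and thus
  $a^2-q^2b^2=(a-qb)(a+qb)\le4\|G\|^{3/2}\|\vec f\|^3$.
\end{proof}

The proposition allows any decomposition $\xt=\xi\vec x_1+\vec f$, and in
particular the one with $\vec f\perp G\vec x_1$ used in \cite{ZH17}. The
bound carries over to every search space that contains $\xt$ and
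$\vec r$. This includes the space obtained by multidirectional expansion
with $A^*\!A\xt$ and $B^*B\xt$, before truncation. Exchanging $A$ and $B$
only changes the sign of $\vec r$, and gives the corresponding bound for
a simple largest pair. As in \cite{ZH17}, the bound measures the quality
of the expanded space, and not that of the Ritz vector extracted from it.


\section{Optimality of the convergence factor}
\label{sec:opt}

We keep the assumptions of Section~\ref{sec:gd}. The assertion of
\cite[Prop.~4]{ZH17} has the form
\begin{equation}\label{eq:orig}
  \sin^2([\xt\;\vec r],\vec x_1)
  \le\left(\frac{\kappa'-1}{\kappa'+1}\right)^2\sin^2(\xt,\vec x_1)
  +\bigO(\|\vec f\|^3),
  \qquad \vec f\in\mathcal F=(G\vec x_1)^\perp,
\end{equation}
where $\kappa'$ is described as the ratio of the extreme eigenvalues of
$M$ restricted to $\mathcal F$. Now $M$ maps $\mathcal F$ onto
$\vec x_1^\perp$. The restriction is therefore an operator on
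$\mathcal F$ only if $\mathcal F=\vec x_1^\perp$, and in that case its
eigenvalues are $\lambda_1,\dots,\lambda_{n-1}$. In all other cases the
image has to be projected back to $\mathcal F$.

The projector that belongs to the decomposition $\xt=\xi\vec x_1+\vec f$
is $\Pi=I-\vec x_1\vec x_1^*G$. It maps $\vec x_1^\perp$ bijectively onto
$\mathcal F$, and $M\vec u=\lambda\vec u$ implies
$\Pi M(\Pi\vec u)=\lambda\Pi\vec u$. Hence $\Pi M|_{\mathcal F}$ again has
the eigenvalues $\lambda_1,\dots,\lambda_{n-1}$. With this reading
$\kappa'=\kappa$, and Proposition~\ref{thm:main} is \eqref{eq:orig} with
an explicit constant. The next proposition shows that no other reading
gives a stronger true statement. Its proof uses the classical worst-case
direction for steepest descent, and the same Pythagorean identity as the
argument in \cite{ZH17}.

\begin{proposition}\label{thm:opt}
  Fix a pair $(A,B)$ as in Proposition~\ref{thm:main} and a number
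  $\kappa'\ge1$. Then \eqref{eq:orig} holds for normalized
  $\xt=\xi\vec x_1+\vec f$ as $\vec f\to\vec0$ if and only if
  $\kappa'\ge\kappa$.
\end{proposition}
\begin{proof}
  The function $t\mapsto(t-1)/(t+1)$ is nonnegative and strictly
  increasing for $t\ge1$, so sufficiency follows from
  Proposition~\ref{thm:main}. For necessity we may assume $\kappa>1$. Let
  $\vec u$ and $\vec v$ be unit eigenvectors of $M$ for $\lambda_1$ and
  $\lambda_{n-1}$, and set
  \[
    \vec d=\sqrt{\lambda_{n-1}}\,\vec u+\sqrt{\lambda_1}\,\vec v,
    \qquad\text{so that}\qquad
    \cos^2(M\vec d,\vec d)
    =\frac{4\lambda_1\lambda_{n-1}}{(\lambda_1+\lambda_{n-1})^2}=1-q^2.
  \]
  Take $\xt=\gamma(\vec x_1+\epsilon\vec d)$, where $\epsilon>0$ and
  $\gamma>0$ is chosen so that $\xt^*G\xt=1$. As $\epsilon\to0$ we have
  $\gamma=1+\bigO(\epsilon)$,
  $\vec f=\gamma\epsilon\Pi\vec d=\bigO(\epsilon)$, and
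  $\vec r=\gamma\epsilon(M\vec d+\bigO(\epsilon))\ne\vec0$ by
  \eqref{eq:res}. Furthermore,
  $\tan(\xt,\vec x_1)=\epsilon\|\vec d\|/\|\vec x_1\|$, and
  $\vec r\perp\xt$ gives $\vec r^*\vec x_1=-\epsilon\,\vec r^*\vec d$.
  Consequently,
  \begin{equation}\label{eq:ratio}
    \frac{\sin^2([\xt\;\vec r],\vec x_1)}{\sin^2(\xt,\vec x_1)}
    =1-\frac{\cos^2(\vec r,\vec x_1)}{\sin^2(\xt,\vec x_1)}
    =1-\frac{\cos^2(\vec r,\vec d)}{\cos^2(\xt,\vec x_1)}
    \longrightarrow q^2.
  \end{equation}
  Since $\|\vec f\|^3/\sin^2(\xt,\vec x_1)\to0$, inequality
  \eqref{eq:orig} forces $(\kappa'-1)/(\kappa'+1)\ge q$.
\end{proof}

Another natural reading projects orthogonally onto $\mathcal F$. This
leads to the compression $Q^*MQ$, where the columns of $Q$ form an
orthonormal basis of $\mathcal F$. Its condition number can be smaller
than $\kappa$, but it gives a valid bound after a correction.

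\begin{corollary}\label{thm:compr}
  Under the assumptions of Proposition~\ref{thm:main}, let
  $\kappa_{\mathcal F}$ be the condition number of $Q^*MQ$. Then
  \eqref{eq:main} remains true with $\kappa$ replaced by
  $\kappa_{\mathcal F}/\cos^2(\vec x_1,G\vec x_1)$.
\end{corollary}
\begin{proof}
  Let $\varphi<\pi/2$ be the angle between $\vec x_1$ and $G\vec x_1$.
  For a unit vector $\vec h\perp\vec x_1$ put
  $\vec g=\Pi\vec h\in\mathcal F$. The component of $\vec g$ orthogonal
  to $\vec x_1$ is $\vec h$, and its component along $\vec x_1$ has norm
  at most $\|\vec g\|\sin\varphi$ because $\vec g\perp G\vec x_1$. Thus
  $1\le\|\vec g\|^2\le1/\cos^2\varphi$. From
  $\vec h^*M\vec h=\vec g^*M\vec g$ we get
  \[
    \lambda_{\min}(Q^*MQ)\le\vec h^*M\vec h
    \le\lambda_{\max}(Q^*MQ)/\cos^2\varphi,
  \]
  and therefore $\kappa\le\kappa_{\mathcal F}/\cos^2\varphi$.
\end{proof}


\section{An example}
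\label{sec:ex}

The following pair shows that the correction in
Corollary~\ref{thm:compr} is needed, and that the order of the remainder
in Proposition~\ref{thm:main} cannot be raised in general.

\begin{example}\label{ex:three}
  Let
  \[
    A=\tfrac15\diag(3,4,4)\,Y,\qquad
    B=\tfrac15\diag(4,3,3)\,Y,\qquad
    Y=\begin{bmatrix}1&0&-1\\0&1&0\\0&0&\sqrt2\end{bmatrix}.
  \]
  Then $X=Y^{-1}$, the smallest pair $(3/5,4/5)$ is simple, and
  \[
    \vec x_1=(1,0,0)^T,\qquad
    G\vec x_1=(1,0,-1)^T,\qquad
    M=\tfrac7{25}\diag(0,1,2).
  \]
\end{example}

Here $\kappa=2$ and $q^2=1/9$. The vectors $(0,1,0)^T$ and
$(1,0,1)^T/\sqrt2$ form an orthonormal basis of $\mathcal F$, in which
$Q^*MQ=\frac7{25}I$. Hence $\kappa_{\mathcal F}=1$, and by
Proposition~\ref{thm:opt} the bound \eqref{eq:orig} is false for
$\kappa'=\kappa_{\mathcal F}$. On the other hand,
$\cos^2(\vec x_1,G\vec x_1)=1/2$, so Corollary~\ref{thm:compr} recovers
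the optimal factor.

For the remainder, let $\vec d=(0,\sqrt2,1)^T$ and
$\xt=\gamma(\vec x_1+\epsilon\vec d)$, normalized as before. Then
$\|\vec f\|=2\gamma\epsilon$, and by \eqref{eq:res} the residual is a
multiple of $(-4\epsilon,\sqrt2,2+4\epsilon)^T+\bigO(\epsilon^2)$. It
follows that
$\cos^2(\vec r,\vec d)=\frac89-\frac{16}{27}\epsilon+\bigO(\epsilon^2)$.
Since $\sin^2(\xt,\vec x_1)=3\epsilon^2+\bigO(\epsilon^4)$, the
equalities in \eqref{eq:ratio} give
\[
  \sin^2([\xt\;\vec r],\vec x_1)
  =\tfrac19\sin^2(\xt,\vec x_1)+\tfrac{16}{9}\epsilon^3
  +\bigO(\epsilon^4).
\]

The example also locates the step in \cite{ZH17} that is affected by the
lack of invariance. There, the Kantorovich inequality is used to bound
$|\vec f^*M\vec f|^2/(\|M\vec f\|^2\|\vec f\|^2)$ from below by
$4\kappa'/(\kappa'+1)^2$ for $\vec f\in\mathcal F$. For
$\vec f=(1,0,1)^T$ the quotient equals $1/2$, whereas the claimed lower
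bound is $1$ for $\kappa'=1$ and $8/9$ for $\kappa'=2$. The inequality
does hold, with $\kappa'=\kappa$, for the component of $\vec f$ orthogonal
to $\vec x_1$. This is the vector $\vec h$ in the proof of
Proposition~\ref{thm:main}.


\section{Conclusion}
\label{sec:con}

For a matrix pair with trivial common nullspace and a simple extremal
generalized singular pair, the convergence bound for the generalized
Davidson expansion follows from one step of fixed length, the triangle
inequality, and the orthogonality of the residual to the current vector.
The bound holds without a localization hypothesis and has an explicit
cubic remainder. Its factor is determined by the nonzero eigenvalues of
$M$ and cannot be improved for any such pair. The eigenvalues of the
orthogonal compression to $(G\vec x_1)^\perp$ cannot in general be used in
their place without a correction.


\end{document}
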